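# Sample Complexity of Estimating the Value of Heterogeneous Weakly-Coupled MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many generative-model samples are needed to estimate, within $\varepsilon$, the optimal average reward of a weakly coupled Markov decision process (WCMDP) with $N$ fully heterogeneous, uniformly mixing arms. The arm size, mixing time, number of constraints and minimum budget per arm are held fixed. With $L\approx\log(2\min\{N,1/\varepsilon\})$, the value of the LP relaxation takes $\Theta(L/\varepsilon^2)$ samples *in total over all arms*, or $\Theta(L\log(2L)/\varepsilon^2)$ if the queries are chosen in advance. The same rates hold for the optimal reward itself when $\varepsilon\ge C/\sqrt N$. When $\varepsilon\le c/N$, with at least three actions and two constraints, the optimal reward takes $\Theta(N/\varepsilon^2)$ samples. Its sample complexity is therefore not monotone in $N$.

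## 1 Introduction

A WCMDP [7] consists of $N$ small MDPs, called arms, whose actions draw on shared per-period budgets. In the fully heterogeneous case every arm has its own transition kernel, so samples from one arm say nothing about the dynamics of another.

Wu, Zurek, Chen, Wang and Xie [1] gave the first finite-sample guarantee for this model under the average-reward criterion. Their plug-in method samples every arm equally and plans in the empirical model. For $\varepsilon\gtrsim1/\sqrt N$ it finds an $\varepsilon$-optimal policy from $\widetilde O(N^3/\varepsilon^2)$ samples in total [1, 2]. Many decisions, however, need only the *value* of the best policy. Examples are choosing a budget, or checking whether the policy already in use is worth replacing. This leads to our question: *how many samples does it take to learn what a heterogeneous WCMDP is worth?*

Sampling every arm costs at least $N$. Solving a random subset of $\varepsilon^{-2}$ arms, each to accuracy $\varepsilon$, costs $\varepsilon^{-4}$. Even without budgets, the task is to estimate an average of maxima of unknown means. Multilevel Monte Carlo does this at cost $\varepsilon^{-2}\log^2(1/\varepsilon)$ in general [9], and at cost $\varepsilon^{-2}$ when near-ties are assumed rare [10]. Appendix A discusses related work further.

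**Our Contribution** Under the uniform mixing assumption of [1], we determine how the sample complexity of the LP value depends on $N$ and $\varepsilon$, up to constant factors (Theorem 1). No gap or non-degeneracy condition is needed. Relative to a single arm, heterogeneity costs exactly one logarithm, and giving up adaptive sampling costs exactly one further iterated logarithm.

In the regime $\varepsilon\gtrsim 1/\sqrt N$ of [1], it follows that the optimal gain takes $\Theta(\varepsilon^{-2}\log(1/\varepsilon))$ samples, however large $N$ is. For $\varepsilon\lesssim1/N$, two hard constraints can raise this to $\Theta(N/\varepsilon^2)$ (Theorem 2). We do not determine the complexity of the optimal gain between these two regimes.

## 2 Problem setup

Arm $i\in[N]$ has state space $\mathcal S$ of size $S$, action space $\mathcal A$ of size $A$, and an unknown kernel $p_i$. Its rewards $r_i(s,a)\in[0,1]$ and costs $c_{k,i}(s,a)\in[0,1]$, $k\in[K]$, are known. Action $0$ has zero cost. Arms move independently given their actions. In every period the actions must satisfy $\sum_i c_{k,i}(s_i,a_i)\le\alpha_kN$ for each $k$, where $\alpha_k\in[\alpha,1]$.

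### 2.1 Performance criterion

The gain of a feasible policy is its long-run expected reward per period and per arm. The optimal gain is $\rho^\star$. Under Assumption 1 below, it does not depend on the initial state (Lemma 4).

### 2.2 LP relaxation

Let $\mathcal Y_i$ be the set of probability distributions $y$ on $\mathcal S\times\mathcal A$ with $\sum_a y(s,a)=\sum_{s',a'}y(s',a')p_i(s\mid s',a')$ for all $s$. Define
$$\rho^{\rm rel}=\max\Big\{\tfrac1N\textstyle\sum_i\langle y_i,r_i\rangle:\ y_i\in\mathcal Y_i,\ \ \tfrac1N\sum_i\langle y_i,c_{k,i}\rangle\le\alpha_k\ \ \forall k\Big\}.$$

### 2.3 Estimation under a generative model

A query $(i,s,a)$ returns an independent draw from $p_i(\cdot\mid s,a)$. An estimator may be randomized, and may choose each query using the earlier answers. It is *non-adaptive* if it chooses all its queries, possibly at random, before seeing any answer.

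Let $Q^{\rm rel}(N,\varepsilon)$ be the least $Q$ such that some estimator making at most $Q$ queries is within $\varepsilon$ of $\rho^{\rm rel}$ with probability at least $2/3$, on every instance satisfying Assumption 1. Define $Q^\star(N,\varepsilon)$ in the same way for $\rho^\star$. The subscript "na" restricts to non-adaptive estimators. Taking medians raises the confidence to $1-\eta$ at the cost of a factor $O(\log(1/\eta))$.

## 3 Main results

Write $P_\sigma$ for the transition matrix of an arm under a stationary single-armed policy $\sigma$.

**Assumption 1** (Uniform mixing, as in [1]). *For every arm and every stationary policy $\sigma$, there is a stationary distribution $\mu_\sigma$ with $\|P_\sigma^\tau(s,\cdot)-\mu_\sigma\|_1\le1/4$ for all $s$. Here $\tau$ is a known positive integer.*

The assumption implies that every such chain is an aperiodic unichain, and that
$$\|xP_\sigma^t\|_1\le4^{-\lfloor t/\tau\rfloor}\|x\|_1\quad\text{whenever }\textstyle\sum_s x(s)=0.\tag{1}$$
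In particular, for rewards in $[0,1]$ every single-armed policy has a relative value function of span at most $2\tau$.

We also use the planning guarantee of Zhang, Hong and Wang [3, Theorem 1 and its proof]. Under Assumption 1, there is a constant $C_{\rm ID}\ge1$, depending only on $(S,A,K,\alpha,\tau)$, such that
$$0\le\rho^{\rm rel}-\rho^\star\le C_{\rm ID}/\sqrt N.\tag{2}$$

Throughout, $S,A\ge2$, $K\ge1$, $\alpha\in(0,1/2]$ and $0<\varepsilon\le1/24$. Constants in $\Theta(\cdot)$ and $O(\cdot)$ depend only on $(S,A,K,\alpha,\tau)$. Set
$$L=\big\lceil\log_2(2\min\{N,1/\varepsilon\})\big\rceil .$$

**Theorem 1** (LP value). *Under Assumption 1, for every $N\ge1$,*
$$Q^{\rm rel}(N,\varepsilon)=\Theta\Big(\frac{L}{\varepsilon^2}\Big),\qquad Q^{\rm rel}_{\rm na}(N,\varepsilon)=\Theta\Big(\frac{L\log(2L)}{\varepsilon^2}\Big).$$
*More explicitly, let $\nu=\min\{L,A^S\}$ and $\Gamma=SA\tau^2(S+\log A)$. For a constant $C_{K,\alpha}$ depending only on $K$ and $\alpha$,*
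$$Q^{\rm rel}\le C_{K,\alpha}\,\Gamma\,\frac{\nu\,(L+\nu\log(2L))}{\varepsilon^2},\qquad Q^{\rm rel}_{\rm na}\le C_{K,\alpha}\,\Gamma\,\frac{\nu L\log(2L)}{\varepsilon^2}.$$

The sharp rates use $\nu\le A^S$. Using $\nu\le L$ instead gives bounds polynomial in $S,A,\tau$, with extra logarithmic factors. Our constant $C_{K,\alpha}$ is exponential in $K$.

**Theorem 2** (Optimal gain). *Under Assumption 1, $Q^\star\le Q^\star_{\rm na}=O(N/\varepsilon^2)$ for all $N$ and $\varepsilon$. Moreover:*

*(a) If $\varepsilon\ge2C_{\rm ID}/\sqrt N$, then*
$$Q^\star=\Theta\big(\varepsilon^{-2}\log\tfrac1\varepsilon\big),\qquad Q^\star_{\rm na}=\Theta\big(\varepsilon^{-2}\log\tfrac1\varepsilon\,\log\log\tfrac1\varepsilon\big).$$

*(b) If $\varepsilon\le1/(150N)$, $A\ge3$ and $K\ge2$, then both $Q^\star$ and $Q^\star_{\rm na}$ are $\Theta(N/\varepsilon^2)$.*

Thus, for small $\varepsilon$ and with $A\ge3$ and $K\ge2$, systems with about $1/(150\varepsilon)$ arms need order $\varepsilon^{-3}$ samples in the worst case. All sufficiently large systems need only order $\varepsilon^{-2}\log(1/\varepsilon)$.

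## 4 Technical Overview

**Decoupling.** Pricing the budgets writes $\rho^{\rm rel}$ as the minimum of a convex function of $K$ prices. Up to a known term, each value of this function is an average of $N$ optimal single-armed gains. A grid search whose accuracy halves at each stage finds the minimum at a constant multiple of the cost of one evaluation.

**Telescoping over policies.** For a random arm, let $\sigma_\ell$ be a policy learned to accuracy $2^{-\ell}$, and let $g_\sigma$ be the gain of $\sigma$. Then
$$\mathbb E g_{\sigma_{\ell_1}}=\mathbb Eg_{\sigma_{\ell_0}}+\textstyle\sum_{\ell_0<\ell\le\ell_1}\mathbb E[g_{\sigma_\ell}-g_{\sigma_{\ell-1}}].$$
Spending $\varepsilon^{-2}$ samples on a term gives it variance of order $\varepsilon^2$. With $L$ terms, one factor $L$ appears in the cost and another in the variance.

We remove the second factor by changing the policy only after verifying an improvement. An arm then changes policy at $O(\nu)$ levels on average, and its other terms are exactly zero. Each verification must have error probability about $1/L$, which costs a factor $\log L$. An adaptive estimator avoids that factor by abandoning most verifications early.

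**Why one logarithm remains.** In the hard instance, half of the arms have two tied actions. The others have gaps spread over about $L$ dyadic scales, and the scale of an arm is hidden. We perturb the frequencies so that each scale shifts the value by about $\varepsilon/L$. A maximal inequality shows that, under any stopping rule, each sample contributes $O(\varepsilon^2/L)$ to the divergence between the two hypotheses.

**Below accuracy $1/N$.** Here idling a single arm is a visible loss. Two opposing budgets can then force the joint action into a code defined by a subset-sum equation. The optimal gain measures the distance from the arms' preferred actions to this code, and a small fraction of the arms reveals almost nothing about that distance.

## A Related Work

We discuss WCMDPs first and then estimation.

In planning, the relaxation and its Lagrangian decomposition go back to [6, 7]. The relaxation is accurate to $O(1/\sqrt N)$ for heterogeneous mixing arms [3], and to $O(1/N)$ for homogeneous arms under non-degeneracy and stability conditions [4]. In learning, [1, 2] analyze plug-in policies. They solve the harder task of producing a policy, and do not study the minimax cost of estimating its optimal value. Our Lemma 4 uses a virtual arm in the manner of [5], and its application is a drift transfer in the sense of [1].

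In estimation, Kong, Valiant and Brunskill [12] showed for linear contextual bandits that an optimal value can be cheaper to estimate than a good policy is to learn. Our telescoping sum is multilevel Monte Carlo [9]. Its closest application is [10], and [11] combines it with adaptive inner sampling. Discarding null cases early comes from sequential testing [13, 14], and the search over prices is a variant of the interval method in [16].

The instances in Appendix C amount to estimating the average positive part of the biases of $N$ coins. Cai and Low [15] treat the analogous Gaussian functional with equal sampling. Lee and Valiant [13] treat adaptive sampling of coins with a known gap. We are not aware of an earlier proof of either rate in Theorem 1, even for coins. Appendix D combines subset-sum hashing [18] with the principle that locally uniform codes are hard to test [19].

## B Upper bounds in Theorem 1

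In Appendices B and C, $C$ denotes absolute constants.

### B.1 One arm

Fix an arm and a reward $f:\mathcal S\times\mathcal A\to[0,1]$. Let $\sigma$ range over the $A^S$ deterministic policies, with gains $g_\sigma$, and let $g^\star=\max_\sigma g_\sigma$. Fix integers $0\le\ell_0\le\ell_1$ and put
$$J=\ell_1-\ell_0+1,\qquad m=\min\{J,A^S\},\qquad n_0=\lceil128\tau^2(4+\log(SA2^S))\rceil .$$
Let $j^*$ be the least nonnegative integer with $2^{j^*}\ge\log(2J)$.

An *$(\ell,j)$-batch* draws $n_02^j4^\ell$ fresh samples from each state-action pair and forms the empirical kernel $\widehat p$. Let $\widehat g_\sigma$ be the gain of $\sigma$ under $\widehat p$ from a fixed state. Maximizing $\widehat g_\sigma$ means solving one tabular MDP. The normalized error of the batch is $\xi=8\cdot2^\ell\max_\sigma|\widehat g_\sigma-g_\sigma|$.

If $v_\sigma$ is the true relative value function, then $f_\sigma+\widehat P_\sigma v_\sigma-v_\sigma=g_\sigma+(\widehat P_\sigma-P_\sigma)v_\sigma$. Averaging along the empirical chain gives
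$$|\widehat g_\sigma-g_\sigma|\le\tau\max_{s,a}\|\widehat p(\cdot\mid s,a)-p(\cdot\mid s,a)\|_1 .$$
An empirical distribution of $n$ samples has $\ell_1$ error above $x$ with probability at most $2^Se^{-nx^2/2}$ [17]. Hence
$$\mathbb P(\xi>x)\le\exp(-2^{j+2}x^2),\qquad x\ge1.\tag{3}$$
Integrating, $\mathbb E\xi^2\le2$ for every batch, and $\mathbb E[\xi^2;\xi>1]\le1/J$ when $j=j^*$.

An *$\ell$-evaluation* of $\sigma$ simulates $\sigma$ with fresh samples, discards $\tau\ell_1$ steps, and averages $f$ over the next $\tau4^\ell$ steps. By (1), its bias is at most $4^{-\ell_1}$. Also by (1), two rewards $u$ steps apart, each centered at $g_\sigma$, have expected product at most $4^{-\lfloor u/\tau\rfloor}$. So its mean squared error is at most $3\cdot4^{-\ell}$. We implement it non-adaptively by drawing $\tau(\ell_1+4^\ell)$ samples from every pair in advance.

> **Algorithm 1: A run up to level $\ell\in[\ell_0,\ell_1]$**
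>
> 1. Let $\sigma_{\ell_0}$ maximize $\widehat g$ in an $(\ell_0,0)$-batch.
> 2. For $l=\ell_0+1,\dots,\ell$:
>    - For $j=0,\dots,j^*$ in turn, draw an $(l,j)$-batch and test whether $\max_\sigma\widehat g_\sigma-\widehat g_{\sigma_{l-1}}>2^{-l}$.
>    - At the first failed test, set $\sigma_l=\sigma_{l-1}$ and go to the next level.
>    - If all tests pass, *switch*: let $\sigma_l$ maximize $\widehat g$ in the last batch.
> 3. If $\ell=\ell_0$, return an $\ell_0$-evaluation $\Delta_{\ell_0}$ of $\sigma_{\ell_0}$.
> 4. If $\ell>\ell_0$ and level $\ell$ had no switch, return $\Delta_\ell=0$. If it had a switch, return as $\Delta_\ell$ an $\ell$-evaluation of $\sigma_\ell$ minus one of $\sigma_{\ell-1}$.

Let $W_\ell$ be the number of samples in the batches drawn at level $\ell$.

**Lemma 1.** *For every arm and reward $f$:*

*(a) $\mathbb E[g^\star-g_{\sigma_{\ell_1}}]\le C2^{-\ell_1}$ and $\mathbb E(\Delta_{\ell_0}-g^\star)^2\le C4^{-\ell_0}$;*

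*(b) $\sum_{\ell>\ell_0}4^\ell\,\mathbb E\Delta_\ell^2\le Cm$;*

*(c) $\sum_\ell4^{-\ell}\,\mathbb EW_\ell\le C\,SAn_0\,(J+m\log(2J))$.*

*Proof.* Consider one run up to level $\ell_1$; shorter runs generate policies with the same laws. For $\ell_0<\ell\le\ell_1+1$, define
$$D_\ell=2^\ell(g^\star-g_{\sigma_{\ell-1}}).$$
Regard all batches as drawn in advance, with errors $\xi_{\ell,j}$. Then $D_{\ell_0+1}\le\xi_{\ell_0,0}/2$. A switch at level $\ell$ gives $D_{\ell+1}\le\xi_{\ell,j^*}/2$, and otherwise $D_{\ell+1}=2D_\ell$.

The $j$th test statistic, multiplied by $2^\ell$, is within $\xi_{\ell,j}/4$ of $D_\ell$. If $D_\ell>2$, that test can fail only when $\xi_{\ell,j}>2D_\ell$. By (3),
$$\mathbb P(\text{no switch at }\ell\mid\text{earlier levels})\le\sum_{j\ge0} e^{-2^{j+4}D_\ell^2}\le D_\ell^{-2}\quad\text{on }\{D_\ell>2\}.\tag{4}$$

*Number of switches.* A switch with $\xi_{\ell,j^*}\le1$ strictly increases the true gain, so at most $A^S-1$ such switches occur in succession. The expected number of levels with $\xi_{\ell,j^*}>1$ is at most $1$. There are also fewer than $J$ switches in all. Hence the expected number of switches is at most $2m$.

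*Number of critical levels.* Call a level $\ell\in(\ell_0,\ell_1]$ *critical* if $D_\ell>1/2$. Suppose $\ell\le\ell_1-2$ is critical and there is no switch at $\ell$ or $\ell+1$. Then $D_{\ell+2}>2$, and by (4) a switch occurs at $\ell+2$ with conditional probability at least $3/4$. Thus
$$\mathbb P(\ell\text{ critical})\le\tfrac43\,\mathbb P(\text{a switch at }\ell,\ \ell+1\text{ or }\ell+2).$$
Summing over $\ell$, the expected number of critical levels is at most $2+8m\le10m$.

*Second moments.* Without a switch, $D_{\ell+1}>1$ requires $\ell$ to be critical. Treating $D_\ell\le2$ directly and $D_\ell>2$ by (4), and then adding the case of a switch, we get
$$\mathbb E[D_{\ell+1}^2;D_{\ell+1}>1]\le16\,\mathbb P(\ell\text{ critical})+1/J.$$
Together with the bound on $D_{\ell_0+1}$, this gives
$$\mathbb ED_\ell^2\le18\ \text{ for every }\ell,\qquad\sum_\ell\mathbb E[D_\ell^2;D_\ell>1]\le Cm.\tag{5}$$
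The first bound and the mean squared error of an evaluation prove (a).

On a switch, $2^\ell|\Delta_\ell|\le D_\ell+D_{\ell+1}+\zeta$, where the scaled evaluation error $\zeta$ has conditional second moment at most $12$. Square this and use $D^2\le1+D^2\mathbb 1\{D>1\}$. Then (b) follows from (5) and the bound on the number of switches.

For (c), measure the cost of level $\ell$ in units of $SAn_04^\ell$. A critical level costs at most $2^{j^*+1}\le4\log(2J)$. At a non-critical level, passing test $j$ requires $\xi_{\ell,j}>2$. Its expected cost is therefore at most $1+\sum_j2^{j+1}e^{-2^{j+4}}\le2$. ∎

### B.2 Averaging over arms

**Proposition 1.** *Given rewards $f_i$ with values in $[0,1]$ and any $\varepsilon\in(0,1]$, the average $\bar g=\frac1N\sum_ig_i^\star$ can be estimated within $\varepsilon$, with probability at least $2/3$, from*
$$C\,\Gamma\,\nu\,(L+\nu\log(2L))/\varepsilon^2$$
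*samples. Non-adaptively, $C\,\Gamma\,\nu L\log(2L)/\varepsilon^2$ samples suffice, and the law of the queries does not depend on the $f_i$.*

*Proof.* Take $\ell_1=\lceil\log_2(C_1/\varepsilon)\rceil$ for a large absolute constant $C_1$, and $\ell_0=\max\{0,\ell_1-\lceil\log_4N\rceil\}$. All runs below are independent.

- For each $\ell>\ell_0$, average $\Delta_\ell$ over $m4^{\ell_1-\ell}$ runs on uniformly random arms.
- If $\ell_0=0$, average $\Delta_0$ over $4^{\ell_1}$ runs on uniformly random arms.
- If $\ell_0>0$, average $\Delta_{\ell_0}$ over one run on each arm. In this case $4^{\ell_1-\ell_0-1}<N\le4^{\ell_1-\ell_0}$.

Output the sum of these averages.

Up to the evaluation biases, the expectations telescope. By Lemma 1(a), the total bias is at most $C2^{-\ell_1}+2J4^{-\ell_1}\le C2^{-\ell_1}$. The average at level $\ell_0$ has variance at most $C4^{-\ell_1}$: use $\Delta_0\in[0,1]$ if $\ell_0=0$, and Lemma 1(a) otherwise. By Lemma 1(b), the other averages have total variance at most $C4^{-\ell_1}$. So for $C_1$ large, the error exceeds $\varepsilon$ with probability at most $1/4$.

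At most $\frac43m4^{\ell_1-\ell}$ runs pass through level $\ell$, and on average they are spread equally over the arms. By Lemma 1(c), the batches have expected cost at most
$$C\,SAn_0\,m\,(J+m\log(2J))\,4^{\ell_1}.$$
The evaluations cost at most
$$\sum_\ell m4^{\ell_1-\ell}\cdot2SA\tau(\ell_1+4^\ell)\le C\,SA\tau\, mJ\,4^{\ell_1},$$
because $\ell_14^{-\ell_0}\le J$. Abort at twelve times the bound on the expected cost. This adds at most $1/12$ to the failure probability. Since $J\le CL$ and $m\le C\nu$, the first claim follows.

For the non-adaptive version, draw every batch and every evaluation sample in advance, whether or not it is used. Then $W_\ell\le4SAn_04^\ell\log(2J)$, which gives the second claim. ∎

### B.3 Minimizing over prices

Let $\psi$ be nonincreasing. Say that a quantity is *$\psi$-estimable* if, for every $\gamma\in(0,1]$, it can be estimated within $\gamma$ with probability at least $2/3$ from $\psi(\gamma)/\gamma^2$ samples.

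**Lemma 2.** *Let $F:[0,1]\to[0,1]$ be convex and continuous, with every $F(x)$ $\psi$-estimable. Then $F^*=\min F$ is $C\psi(\cdot/20)$-estimable. The number of calls to the estimators of $F$, and their accuracies, are deterministic.*

*Proof.* Fix a minimizer $x^*$ and a target accuracy $\varepsilon$. Run stages $j=\lceil\log_2(1/\varepsilon)\rceil,\dots,0$, with $\gamma=2^j\varepsilon$. Each stage starts from an interval $I$ such that
$$x^*\in I,\qquad F\le F^*+\gamma\ \text{ on the middle third of }I.$$
Initially $I=[0,1]$.

Divide $I$ into $120$ pieces of length $h$. Estimate $F$ within $\gamma/20$ at the $119$ interior grid points, and suppose for now that all estimates succeed. Keep the points whose estimates are within $\gamma/5$ of the smallest. If $x_-$ and $x_+$ are the extreme kept points, the next interval is $[x_--h,x_++h]$.

Some endpoint of the middle third of $I$ is at distance at least $20h$ from $x^*$. By convexity, the first two grid points strictly beyond $x^*$ in its direction have $F\le F^*+\gamma/10$. Both are therefore kept. It follows that the next interval contains $x^*$, and that its middle third lies in $[x_-,x_+]$.

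The smallest estimate is within $3\gamma/20$ of $F^*$. Hence every kept point has $F\le F^*+2\gamma/5$, and by convexity so does all of $[x_-,x_+]$. The invariant now holds with $\gamma/2$. After stage $0$, output the smallest estimate.

At stage $j$, take medians of $C(j+1)$ repetitions so that each estimate fails with probability at most $2^{-j}/1000$. The total failure probability is below $1/3$. The total cost is at most $C\psi(\varepsilon/20)\,\varepsilon^{-2}\sum_j(j+1)4^{-j}$. ∎

*Proof of the upper bounds in Theorem 1.* For a unichain arm, the maximum of $\langle y,f\rangle$ over $\mathcal Y_i$ is the optimal gain for the reward $f$ [8, §8.8]. LP duality gives
$$\rho^{\rm rel}=\min_{\lambda\ge0}G(\lambda),\qquad G(\lambda)=\sum_k\lambda_k\alpha_k+\frac1N\sum_ig_i^\star(\lambda),$$
where $g_i^\star(\lambda)$ is the optimal gain for the reward $r_i-\sum_k\lambda_kc_{k,i}$.

Always playing action $0$ shows that $g_i^\star(\lambda)\ge0$. Since $G(0)\le1$, the minimum is attained in $[0,1/\alpha]^K$. On this box, $0\le G\le B:=1+K/\alpha$. Moreover, $G(\lambda)/B$ is a known constant plus the average optimal gain for the rewards
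$$f_i=\big(r_i-\textstyle\sum_k\lambda_kc_{k,i}+K/\alpha\big)/B\in[0,1].$$
So Proposition 1 applies to each value of $G/B$.

Partial minimization preserves convexity and continuity. Apply Lemma 2 once per coordinate, with final accuracy $\varepsilon/B$. The finest accuracy requested is $\varepsilon/(20^KB)$, which changes $L$ and $\nu$ by factors depending only on $K$ and $\alpha$. In the non-adaptive version the queries do not depend on the prices visited, so all of them can be chosen in advance. ∎

## C Lower bounds in Theorem 1

Take states $\{0,1\}$, reward $r_i(s,a)=s$, and zero costs. From either state, arm $i$ moves to state $1$ with probability $1/2$ under action $0$ and $(1+\theta_i)/2$ under action $1$, where $|\theta_i|\le1/4$. Assumption 1 holds with $\tau=1$, and
$$\rho^\star=\rho^{\rm rel}=\frac12+\frac1{2N}\sum_i\max\{\theta_i,0\}.\tag{6}$$
Here and in Appendix D, larger $S,A,K$ are obtained by adding states that are never entered, copies of action $0$, and zero costs.

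Only queries of action $1$ are informative. Each returns a sign with mean $\theta_i$. Comparing $\theta\equiv0$ with $\theta\equiv6\varepsilon$ by Pinsker's inequality shows that $\Omega(\varepsilon^{-2})$ queries are always needed. We may therefore assume that $L$ exceeds a large absolute constant.

Let $\mathbb E_0$ denote expectation for independent fair signs $x_1,x_2,\dots$, and let $X_t=x_1+\dots+x_t$. The likelihood ratio of the equal mixture of biases $\pm\beta$ against bias $0$ is
$$R_\beta(t)=\tfrac12\prod_{u\le t}(1+\beta x_u)+\tfrac12\prod_{u\le t}(1-\beta x_u)=(1-\beta^2)^{t/2}\cosh(X_t\operatorname{artanh}\beta).$$

**Lemma 3.** *For every bounded stopping time $T$,*
$$\sum_{\beta\in\{1/4,\,1/8,\dots\}}\beta^{-2}\,\mathbb E_0\big(\sqrt{R_\beta(T)}-1\big)^2\le60\,\mathbb E_0T.$$

*Proof.* Let $X^*=\max_{t\le T}|X_t|$. Fix $\beta$, and let $T'$ be the minimum of $T$ and the first time that $|X_t|=1/\beta$.

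We have $R_\beta(t+1)=R_\beta(t)(1+b_tx_{t+1})$, where $b_t=\beta\tanh(X_t\operatorname{artanh}\beta)$ satisfies $|b_t|\le\min\{1/4,\,2\beta^2|X_t|\}$. Since $-\frac12\log(1-b_t^2)\le b_t^2$,
$$\mathbb E_0[-\log R_\beta(T')]\le4\beta^4\,\mathbb E_0\sum_{t<T'}X_t^2\le\beta^4\,\mathbb E_0X_{T'}^4\le\mathbb E_0\min\{\beta X^*,1\}^4.$$
The middle step uses the martingale $X_t^4-\sum_{u<t}(6X_u^2+1)$.

On $\{T'<T\}$ we have $\beta X^*\ge1$ and $R_\beta(T')\le\cosh2<4$. Using $\mathbb E_0R_\beta(T)=1$ and $\sqrt z\ge1+\frac12\log z$,
$$\begin{aligned}\mathbb E_0\big(\sqrt{R_\beta(T)}-1\big)^2&=2-2\,\mathbb E_0\sqrt{R_\beta(T)}\\&\le2-2\,\mathbb E_0\sqrt{R_\beta(T')}+4\,\mathbb P_0(T'<T)\\&\le5\,\mathbb E_0\min\{\beta X^*,1\}^4.\end{aligned}$$
Summing two geometric series gives $\sum_\beta\beta^{-2}\min\{\beta z,1\}^4\le3z^2$. Finally, Doob's inequality gives $\mathbb E_0(X^*)^2\le4\,\mathbb E_0T$. ∎

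**Two priors.** Let $\beta_0$ be the power of two in $(128\varepsilon,256\varepsilon]$, and let $\beta_j=2^j\beta_0$ for $0\le j<J$. Here $J$ is the largest integer with
$$2^{J-1}\le\min\{\sqrt N/128,\ 1/(4\beta_0)\}.$$
For large $L$ we have $J\ge\max\{2,L/4\}$.

The prior $q$ puts mass $1/2$ at $0$ and mass $1/(4J)$ at each of the points $\pm\beta_j$. The prior $q'$ is obtained from $q$ by moving, for each $j$, mass $w_j=\beta_0/(8J\beta_j)$ from $0$ to $\pm\beta_j$, split equally. Thus $q'/q\ge1/2$ everywhere.

Draw the $\theta_i$ independently from $q$ or from $q'$. The two means of (6) differ by $\beta_0/32$. Under either prior, (6) has standard deviation at most $\beta_{J-1}/(4\sqrt N)\le\beta_0/512$. It is therefore within $\beta_0/128$ of its mean with probability at least $15/16$.

Consequently, a valid estimator identifies the prior with error probability at most $1/3+1/16$ under each hypothesis. Let $\mathbb P$ and $\mathbb P'$ be the two laws of its transcript, including its random seed. Pinsker's inequality gives
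$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\ge2/25.\tag{7}$$

**The divergence.** Suppose the estimator makes at most $Q$ queries. Let $T_i$ be the number of signs it sees from arm $i$. For that arm, write
$$R_j=R_{\beta_j}(T_i),\qquad R=\frac1{2J}\sum_j(1+R_j),\qquad H_i=\frac{\sum_jw_j(R_j-1)}{R}.$$
The query-selection probabilities cancel in the likelihood ratio, so $d\mathbb P'/d\mathbb P=\prod_i(1+H_i)$. Also $H_i\ge-1/2$, because $q'/q\ge1/2$.

Condition on the seed, and on the biases and sample sequences of all other arms. Then $T_i$ is a bounded stopping time for the signs of arm $i$. The law of the stopped signs under $q$ has density $R$ against fair signs. Under this conditioning,
$$\mathbb EH_i=0,\qquad \mathbb EH_i^2=\mathbb E_0\frac{\big(\sum_jw_j(R_j-1)\big)^2}{R},\qquad\mathbb E_0T_i\le2\,\mathbb ET_i.$$
Since $-\log(1+z)\le-z+z^2$ for $z\ge-1/2$, we obtain $\mathrm{KL}(\mathbb P\|\mathbb P')\le\sum_i\mathbb EH_i^2$.

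Write $R_j-1=(\sqrt{R_j}-1)(\sqrt{R_j}+1)$ and note that $\sum_j(\sqrt{R_j}+1)^2\le4JR$. For any set $\mathcal J$ of scales, Cauchy–Schwarz gives
$$\frac{\big(\sum_{j\in\mathcal J}w_j(R_j-1)\big)^2}{R}\le\frac{\beta_0^2}{16J}\sum_{j\in\mathcal J}\beta_j^{-2}\big(\sqrt{R_j}-1\big)^2.\tag{8}$$

**Adaptive estimators.** Apply (8) to all scales and use Lemma 3. This gives $\mathrm{KL}\le8\beta_0^2Q/J$. By (7), $Q\ge J/(100\beta_0^2)=\Omega(L/\varepsilon^2)$.

**Non-adaptive estimators.** Given the seed, $T=T_i$ is deterministic, and we may assume $T\ge1$. Let $\mathcal J=\{j:\beta_j^2T>\frac14\log J\}$. Because $\mathbb E_0(\sqrt{R_j}-1)^2\le2$, the expectation of (8) is at most $C\beta_0^2T/(J\log J)$.

For $j\notin\mathcal J$,
$$\mathbb E_0(R_j-1)^2=\tfrac12\big[(1+\beta_j^2)^T+(1-\beta_j^2)^T\big]-1\le\cosh(\beta_j^2T)-1\le\beta_j^4T^2J^{1/4}.$$
We also have $\sum_{j\notin\mathcal J}\beta_j\le\sqrt{(\log J)/T}$. Minkowski's inequality and $R\ge1/2$ then give
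$$\mathbb E_0\frac{\big(\sum_{j\notin\mathcal J}w_j(R_j-1)\big)^2}{R}\le\frac{C\beta_0^2T\log J}{J^{7/4}}\le\frac{C\beta_0^2T}{J\log J}.$$
Combining the two sets of scales and summing over arms gives $\mathrm{KL}\le C\beta_0^2Q/(J\log J)$. By (7), $Q=\Omega(L\log(2L)/\varepsilon^2)$. ∎

## D Proof of Theorem 2

For part (a), estimate $\rho^{\rm rel}$ within $\varepsilon/2$ and use (2). The lower bounds follow from Appendix C, where $\rho^\star=\rho^{\rm rel}$. In this regime $N\ge1/\varepsilon$, so $L=\Theta(\log(1/\varepsilon))$.

### D.1 The upper bound $O(N/\varepsilon^2)$

**Lemma 4.** *Under Assumption 1, there are a number $\rho^\star$ and a function $h:\mathcal S^N\to\mathbb R$ with*
$$N\rho^\star+h(\boldsymbol s)=\max_{\boldsymbol a\ \rm feasible}\Big\{\sum_ir_i(s_i,a_i)+Ph(\boldsymbol s,\boldsymbol a)\Big\}\quad\text{for all }\boldsymbol s,\tag{9}$$
*such that changing one coordinate of $\boldsymbol s$ changes $h$ by at most $B_h=1296S^2\tau^5$.*

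*Proof.* Fix an arm, and let $\mu_0$ be its stationary distribution when it always plays action $0$.

*Overlap.* For any distribution $z$ and policy $\sigma$, we have $z-\mu_\sigma=\sum_{t\ge0}(z-zP_\sigma)P_\sigma^t$. So (1) gives $\|z-\mu_\sigma\|_1\le2\tau\|z-zP_\sigma\|_1$.

Given a deterministic $\sigma$, let $\omega=\sum_s\min\{\mu_0(s),\mu_\sigma(s)\}$. Let $\sigma'$ play $0$ where $\mu_0\ge\mu_\sigma$ and follow $\sigma$ elsewhere. Then
$$\|\mu_0-\mu_0P_{\sigma'}\|_1+\|\mu_\sigma-\mu_\sigma P_{\sigma'}\|_1\le2\omega.$$
Comparing both distributions with $\mu_{\sigma'}$ yields $2(1-\omega)=\|\mu_0-\mu_\sigma\|_1\le4\tau\omega$. Hence $\omega\ge1/(3\tau)$, and
$$\langle\mu_0,\mu_\sigma\rangle\ge\omega^2/S\ge c_0:=1/(9S\tau^2).$$

*Meeting.* Apply the unichain optimality equation [8, §8.4] to minimizing the long-run average of $\mu_0(s)$. It gives a function $v$, of span at most $2\tau$, with
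$$\mu_0(s)+\sum_{s'}p(s'\mid s,a)v(s')-v(s)\ge c_0\quad\text{for all }s,a.$$
So any controlled trajectory $Y_t$ of the arm satisfies $\sum_{t<H}\mathbb E\mu_0(Y_t)\ge Hc_0-2\tau$.

Let $Z_t$ be an independent trajectory under action $0$, from any state. By (1), $\sum_{t<H}\mathbb P(Z_t=Y_t)\ge Hc_0-4\tau$. With $H=8\tau/c_0$, the two trajectories meet within $H$ steps with probability at least $c_0/2$, from any starting states.

*Coupling.* Let $\boldsymbol s$ and $\boldsymbol s'$ differ only at arm $i$, and fix an optimal stationary policy for some discount factor. Starting from $\boldsymbol s'$, simulate a virtual copy of arm $i$ from $s_i$. Apply the optimal policy to this copy together with the other real arms. The real arm $i$ plays $0$ until it meets the copy, and then takes its place.

This policy is feasible because costs are nonnegative and action $0$ is free. Iterating the meeting bound shows that the expected meeting time is at most $2H/c_0=B_h$. At most one unit of total reward is lost per period before the meeting. By symmetry, the optimal discounted values at $\boldsymbol s$ and $\boldsymbol s'$ differ by at most $B_h$.

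Subtract the value at a fixed state, and let the discount factor tend to $1$ along a convergent subsequence. The limit satisfies (9). ∎

Now draw $n$ samples for every $(i,s,a)$, and let $e_i=\max_{s,a}\|\widehat p_i(\cdot\mid s,a)-p_i(\cdot\mid s,a)\|_1$. Replacing the kernels one at a time gives $|(\widehat P-P)h|\le B_h\sum_ie_i$. Thus (9) holds in the empirical system up to this error. The empirical optimal gain, from any state, is therefore within $\frac{B_h}N\sum_ie_i$ of $\rho^\star$. Since $\mathbb Ee_i\le SA\sqrt{S/n}$, Markov's inequality shows that $n=O(\varepsilon^{-2})$ suffices. This estimator is non-adaptive, but it requires solving the joint MDP.

### D.2 The lower bound in part (b)

For bounded $N$, the $\Omega(\varepsilon^{-2})$ bound of Appendix C suffices. So let $N$ be large, and put $b=\lfloor N/2\rfloor$ and $M=2^{\lceil b/2\rceil}$.

**A locally uniform code.** For independent uniform $z_0,\dots,z_b\in\{0,\dots,M-1\}$, define
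$$\mathcal C=\Big\{x\in\{0,1\}^b:\ z_0+\sum_{i\le b}z_ix_i\equiv0\pmod M\Big\}.$$
The events $\{x\in\mathcal C\}$ have probability $1/M$ and are pairwise independent. For a subcube $U$ that fixes at most $b/50$ coordinates, Chebyshev's inequality shows that
$$0.99\,|U|/M\le|\mathcal C\cap U|\le1.01\,|U|/M\tag{10}$$
fails with probability at most $10^4M2^{-0.98b}$. There are at most $2^{0.17b}$ such subcubes. We can therefore fix $z$ so that (10) holds for all of them.

A Hamming ball of radius $b/20$ has at most $2^{0.29b}$ points. So, for large $b$, at least $99\%$ of all $y\in\{0,1\}^b$ have $\operatorname{dist}(y,\mathcal C)\ge b/20$.

**The instances.** Each arm has states $\{0,1\}$ and three actions: action $0$, and two *working* actions labeled by a bit $x$. The reward is $r(s,a)=(s+\mathbb 1\{a\ne0\})/2$. Put
$$u_i(x)=z_ix+z_0/N\quad(i\le b),\qquad u_i(x)=-Mx+z_0/N\quad(i>b).$$
Working action $x$ has the two costs $\frac12\pm\frac{u_i(x)}{4M}\in[0,1]$, and $\alpha_1=\alpha_2=1/2$. These costs are rationals with $O(N)$ bits.

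If all arms work, the two constraints hold exactly when $\sum_iu_i(x_i)=0$. The last $N-b\ge b$ bits can be chosen to achieve this exactly when the first $b$ bits lie in $\mathcal C$.

Let $\beta=300\varepsilon$, so that $\beta b\le1$ and, for large $N$, $\beta\le1/8$. The unknown parameter is $y\in\{0,1\}^b$. Arm $i\le b$ moves to state $1$ with probability $1/2+\beta$ under working action $y_i$. Every other transition is a fair coin. Assumption 1 holds with $\tau=1$.

Neither costs nor transitions depend on the state, so repeating the best feasible joint action is optimal. A joint action with an idle arm has gain at most $\frac34+\frac{\beta b-1}{2N}\le\frac34$. Therefore
$$\rho^\star=\frac34+\frac\beta{2N}\big(b-\operatorname{dist}(y,\mathcal C)\big).$$
The values for $y\in\mathcal C$ and for $\operatorname{dist}(y,\mathcal C)\ge b/20$ differ by at least $\beta b/(40N)>2\varepsilon$. A valid estimator thus gives a test that accepts with probability at least $2/3$ when $y$ is uniform on $\mathcal C$. It accepts with probability at most $1/3+0.01$ when $y$ is uniform on $\{0,1\}^b$.

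**Few samples amount to reading few bits.** Suppose the estimator makes $Q\le10^{-11}b/\beta^2$ queries, and let $n_1=\lfloor10^{-9}/\beta^2\rfloor$. For an arm $i\le b$, consider the first $n_1$ samples of each of its two working actions. By Pinsker's inequality, their laws under $y_i=0$ and $y_i=1$ are within total variation $\beta\sqrt{5n_1}\le10^{-4}$.

Split these two laws into a common part and a remainder. The samples can then be generated by a procedure that reads $y_i$ with probability at most $10^{-4}$. By Markov's inequality, this reads at most $b/100$ bits in all, except with probability $0.01$.

If arm $i$ is queried more than $n_1$ times, read $y_i$ and generate its further samples directly. There are at most $Q/(n_1+1)\le b/100$ such arms.

Hence, except on an event of probability $0.01$, the test is simulated by a randomized decision tree that reads at most $b/50$ bits of $y$. Each leaf of the tree is a subcube covered by (10). So the tree's acceptance probabilities under the two laws of $y$ differ by at most $0.03$, and those of the test differ by at most $0.05$. This contradicts the separation above. Thus $Q>10^{-11}b/\beta^2=\Omega(N/\varepsilon^2)$. ∎
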